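# The Largest Scale at Which a Curve Has a Principal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent estimation by local principal component analysis presupposes that the scatter matrix of an arc has a unique leading eigenvector. We ask how long an arc of curvature at most $\kappa$ must be before this can fail, and which arc fails first. For arcs of length $2r$ in any dimension, we determine the least possible spectral gap at every scale. The circle is the unique minimizer for $\kappa r\le 2.2467\ldots$, but not beyond. It is then replaced by a circular arc with two tails that bend the other way, whose gap closes at a universal value $\kappa r=r_*\in(3.03,\,3.035)$. No assumption on torsion is needed. We also find the largest possible angle between the principal axis and the tangent for $\kappa r\le2$, and show that the least total curvature at which the gap can vanish is $\arccos(-3/5)$.

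## 1 Introduction

A common way to estimate the tangent of a sampled curve is to collect the points within distance $r$ along the curve and take the principal eigenvector of their scatter matrix. The stability of this estimate depends on the spectral gap $\delta=\lambda_1-\lambda_2$. Enlarging $r$ first widens the gap, but eventually the bending of the curve can close it.

Unnikrishnan, Lalonde, Vandapel and Hebert [9] built a scale selection method on this trade-off. For the cubic model $(s,\kappa s^2/2,\kappa\tau s^3/6)$, with curvature $\kappa$ and torsion $\tau$, they used the bound

$$\delta\ \ge\ \frac{r^2}{3}-\frac{\kappa^2r^4}{45}-\frac{\kappa\tau r^4}{15}.\tag{1}$$

They confined their search to $\kappa r<\sqrt{15}\approx3.87$, with a further restriction involving torsion. At such scales a Taylor model no longer describes the curve. A circle, for example, loses its gap at $\kappa r=\pi$.

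In this paper we ask for the exact range of scales in which *every* curve of curvature at most $\kappa$ has a principal direction. One might expect the circle to fail first, or expect twisting in extra dimensions to cause an earlier failure. Neither happens. The first curve to fail is planar, open and shaped like the letter Ω, and it fails at $\kappa r=r_*\approx3.03$.

### 1.1 Related work

The choice of radius for local principal component analysis (PCA) was analyzed for surfaces by Mitra et al. [7], for curves in [9], and for manifolds by Kaslovsky and Meyer [5], who use a local quadratic model. Lim et al. [6] give guarantees with explicit constants for radii that are a small fraction of the reach. Their setting includes higher-dimensional manifolds and non-uniform sampling, which we do not treat. Álvarez-Vizoso et al. [1] relate all the local singular values of a curve to its Frenet curvatures as $r\to0$. These results give limits or sufficient conditions. We know of no earlier determination of the worst curve at a finite scale.

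The closest sharp geometric result is Schur's comparison theorem [8], recently made quantitative by Ghomi and Stavroulakis [4]. It compares chord lengths, and implies that the circle minimizes the *trace* of the scatter matrix for $\kappa r\le\pi$. Our result shows that the corresponding statement for the gap holds on only part of that range.

Two of our tools have precedents. Lemma 1 is a form of the variance bound of Cacoullos [2]. Proving a planar configuration optimal in all dimensions by means of one nonnegative scalar quadratic form is in the spirit of Connelly's stress matrices [3].

### 1.2 Approach and Paper Outline

The derivation has five steps.

1. We fix the class of curves (Section 2) and bound the gap below by a sum of quadratic forms, one for each coordinate (Section 3).
2. We construct a candidate for the worst curve from a fixed-point equation (Section 4).
3. We prove a weighted Poincaré inequality along this candidate. The estimates it needs are in the appendices.
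4. We deduce the sharp gap bound, and obtain the bounds for angular error and total curvature from the same identities (Section 5).
5. We enclose $r_*$ using one explicit trial curve (Section 6).

All decimal values in the proofs are evaluations of explicit elementary expressions.

## 2 Curve model

Our assumptions are as follows.

1. The arc $\gamma:[-r,r]\to\mathbb R^d$, $d\ge2$, has unit speed. Its tangent is $T=\gamma'$, and $\gamma(0)$ is the point of interest.
2. Except in Section 5.3, the curvature is at most $\kappa>0$, meaning that $T$ is $\kappa$-Lipschitz.
3. As in [9], observations are independent copies of $\gamma(S)$ plus independent $\mathcal N(0,\sigma_0^2I)$ noise, where $S$ is uniform on $[-r,r]$.

The expected sample covariance matrix is $M+\sigma_0^2I$, where $M=\operatorname{Cov}\gamma(S)$. Its eigenvectors and gap are therefore those of $M$. Writing $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $M$, we will bound the smaller quantity

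$$\Delta=\lambda_1-(\lambda_2+\dots+\lambda_d)=2\lambda_1-\operatorname{tr}M\ \le\ \delta .$$

In proofs we rescale to $\kappa=1$, so that

$$\angle(T(s),T(0))\le|s|.\tag{2}$$

## 3 The covariance matrix for arcs

Moments refer to the uniform distribution on $[-r,r]$ unless another interval is named. The functions $f,g$ are always Lipschitz.

### 3.1 Covariances in terms of tangents

**Identity 1.** *On an interval $[p,q]$, let $F(s)=\int_s^q(f-\mathbb Ef)$ and*

$$K(s,t)=\frac{(\min(s,t)-p)(q-\max(s,t))}{q-p}.$$

*Then $F(s)=\int_p^qK(s,t)f'(t)\,dt$ and $\operatorname{Cov}(f,g)=\mathbb E[Fg']$.*

*Proof.* We have $-F''=f'$ and $F(p)=F(q)=0$, and $K$ is the Green function of this problem. The second claim is an integration by parts. ∎

We compare $\gamma$ with planar curves $(x,y)$ of mean zero, given by a continuous angle $\theta$ through $(x',y')=(\cos\theta,\sin\theta)$. Put $J(\theta)=\operatorname{Var}x-\operatorname{Var}y$ and

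$$X(s)=\int_s^rx,\qquad Y(s)=\int_s^ry,\qquad \omega=\frac{Y}{\sin\theta},\qquad \Lambda=X+\omega\cos\theta .$$

These reference curves will be of two types.

- **Type I:** $\theta$ is odd, $0<\theta<\pi$ on $(0,r]$, and $\theta(s)=s$ near $0$. Then $x,Y$ are odd and $y,X,\omega,\Lambda$ are even. We set $I=[0,r]$.
- **Type II:** $0<\theta<\pi$ throughout. We set $I=[-r,r]$.

In both cases $y$ has mean zero on $I$. Hence $Y(s)=\int_IK(s,t)\sin\theta(t)\,dt$ on $I$, and $\omega$ is bounded and nonnegative.

**Lemma 1.** *The inequality $\operatorname{Var}g\le\mathbb E[\omega g'^2]$ holds for even $g$ in type I, and for all $g$ in type II. Equality holds exactly when $g\in\operatorname{span}\{1,y\}$.*

*Proof.* Write $g'=h\sin\theta$ on $I$. By Identity 1,

$$\mathbb E[\omega g'^2]-\operatorname{Var}g=\frac1{2|I|}\iint_{I\times I}K(s,t)\sin\theta(s)\sin\theta(t)\,(h(s)-h(t))^2\,ds\,dt.\qquad∎$$

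**Identity 2.** *For a bounded function $v$, with $e=v-\cos\theta$,*

$$\operatorname{Var}x+2\,\mathbb E[Xe]-\mathbb E[\omega(1-v^2)]=J(\theta)+\mathbb E[2\Lambda e+\omega e^2].$$

*Proof.* Use $1-v^2=\sin^2\theta-2e\cos\theta-e^2$ and $\mathbb E[\omega\sin^2\theta]=\mathbb E[Yy']=\operatorname{Var}y$. ∎

Suppose that $f'^2+g'^2\le1$ and that Lemma 1 applies to $g$. Since $\operatorname{Var}f\ge\operatorname{Var}x+2\operatorname{Cov}(x,f-x)$, the two identities give

$$\operatorname{Var}f-\operatorname{Var}g\ \ge\ J(\theta)+\mathbb E[2\Lambda e+\omega e^2],\qquad e=f'-\cos\theta.\tag{3}$$

### 3.2 Splitting over coordinates

For any nonconstant Lipschitz function $x$, define

$$Q(g)=\frac{2\operatorname{Cov}(g,x)^2}{\operatorname{Var}x}-\operatorname{Var}g .$$

By Cauchy–Schwarz, the vector $\operatorname{Cov}(\gamma,x)$ has squared length at most $\lambda_1\operatorname{Var}x$. So, in any orthonormal coordinates,

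$$\Delta\ \ge\ \sum_{j=1}^dQ(\gamma_j).\tag{4}$$

Expanding the definition also gives

$$Q(x+g)=\operatorname{Var}x+2\operatorname{Cov}(x,g)+Q(g).\tag{5}$$

## 4 The extremal curve

Fix $0<r\le3.04$ and put $\beta=9/4$. Let $r_0=2.2467\ldots<\beta$ be the least positive solution of $\tan2r_0=2r_0$. Let $\mathcal K$ be the set of continuous functions on $[0,r]$ with

$$\min(s,\pi/2)\le\theta(s)\le\min(s,\beta).$$

The odd extension of any $\theta\in\mathcal K$ is of type I. On $[0,r]$ it satisfies

$$\sin\theta(s)\ge\sin s,\qquad \sin s\le x(s)\le\min(s,1).\tag{6}$$

The centroid of the end piece $[s,r]$ is

$$(\xi,\upsilon)(s)=\frac{(X,Y)(s)}{r-s}=\int_0^1(x,y)\bigl(s+t(r-s)\bigr)\,dt .$$

The last expression is also defined at $s=r$, and it is $\tfrac12$-Lipschitz in $s$. By (6) and $r<\pi$, the function $\xi$ has a positive lower bound depending only on $r$. Define

$$\psi=\pi-\arctan(\upsilon/\xi).$$

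This is the direction from the centroid of the whole curve to that of the *opposite* end piece $[-r,-s]$. We have

$$\Lambda\sin\theta=X\sin\theta+Y\cos\theta=\sqrt{X^2+Y^2}\,\sin(\psi-\theta).\tag{7}$$

Since $y$ increases strictly, $\upsilon$ increases strictly from $\upsilon(0)=0$. On $[\pi/2,r]$ the function $x$ is nonincreasing, and hence so is $\xi$. Thus $\pi/2<\psi\le\pi$, and $\psi$ decreases strictly on $[\pi/2,r]$. It follows that, for every $\theta\in\mathcal K$,

$$\{s:\psi(s)\ge s\}\ \text{ is an interval }[0,a].\tag{8}$$

If $a<r$, then $\psi(a)=a>\pi/2$.

Our candidate turns at the maximal rate until it points in the direction $\psi$, and then follows that direction:

$$\boxed{\ \theta(s)=\min\{s,\psi(s)\},\qquad 0\le s\le r.\ }\tag{9}$$

**Lemma 2.** *Equation (9) has a solution in $\mathcal K$. Every such solution has the following properties.*

1. *We have $\theta(s)=s$ and $\Lambda\ge0$ on $(0,a]$, and $\Lambda=0$ on $(a,r]$.*
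2. *On the tail $(a,r]$ we have $\upsilon\ge2/\pi$, and $\theta$ is strictly decreasing with $|\theta'|\le\pi/4$. In particular the curve has curvature at most $1$.*

*The circle $\theta(s)=s$ is a solution in $\mathcal K$ if and only if $r\le r_0$.*

*Proof.* The map $\theta\mapsto\min\{s,\beta,\psi\}$ is continuous from the closed convex set $\mathcal K\subset C[0,r]$ into a uniformly Lipschitz subset of $\mathcal K$. By Schauder's theorem it has a fixed point. This fixed point solves (9) provided $a\le\beta$.

If $\theta(s)=s$ on $[0,b]$ and $\ell=r-b$, then

$$X(b)=\ell\sin b+\int_b^r(r-t)\cos\theta\,dt,\qquad 
Y(b)=\frac\ell r(\sin b-b\cos b)+\frac br\int_b^r(r-t)\sin\theta\,dt.\tag{10}$$

Suppose that $a>\beta$, and take $b=\beta$. For $\theta\in[\pi/2,\beta]$,

$$\sin\beta\cos\theta+\frac\beta r\cos\beta\sin\theta\le\frac\beta r\sin(\beta+\theta)\le\frac\beta r\cos\beta .$$

Therefore

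$$X(\beta)\sin\beta+Y(\beta)\cos\beta\le\frac{\ell}{2r}(\sin2\beta-2\beta\cos2\beta)+\frac{\ell^2}r\Bigl(\sin^2\beta+\frac\beta2\cos\beta\Bigr).$$

The brackets equal $-0.028\ldots$ and $-0.101\ldots$. By (7) we get $\psi(\beta)<\beta$, a contradiction. This proves existence.

Property 1 follows from (7). For property 2, suppose $a<r$. On the tail, $\theta=\psi\in[\pi/2,a]$, so $\sin\theta\ge\sin a$. By concavity, $t\sin t\ge\pi/2$ on $[\pi/2,\beta]$. Hence

$$\sin a-a\cos a=1+\int_{\pi/2}^at\sin t\,dt\ge\frac{2a}\pi .$$

Now (10) with $b=a$ gives $\upsilon(a)\ge(2a/\pi+\pi\ell/4)/r\ge2/\pi$. Since $\upsilon$ increases, $|\psi'|\le1/(2\upsilon)\le\pi/4$ on the tail.

Finally, the circle lies in $\mathcal K$ exactly when $r\le\beta$. It has $x=\sin s$ and $y=(\sin r)/r-\cos s$. By (8) it solves (9) exactly when $\psi(r)\ge r$, that is, when

$$0\le x(r)\sin r+y(r)\cos r=\frac{\sin2r-2r\cos2r}{2r}.$$

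For $r\le\beta$ this is equivalent to $r\le r_0$. ∎

The next inequality is what excludes asymmetric and non-planar competitors.

**Lemma 3.** *Let $\theta\in\mathcal K$ solve (9), and define $Q$ using its coordinate $x$. Then for every $g$,*

$$Q(g)\ge-\mathbb E[\omega g'^2],$$

*with equality only if $g\in\operatorname{span}\{1,y\}$.*

*Proof.* Since $x$ is odd and $\omega$ is even, both sides split into contributions from the even and odd parts of $g$. For even $g$ we have $Q(g)=-\operatorname{Var}g$, and Lemma 1 applies. For odd $g\neq0$ the inequality is strict by Lemma 6 in Appendix B. ∎

## 5 Sharp bounds and their behavior

### 5.1 Spectral gap

**Theorem 1.** *For $0<r\le3.04$, equation (9) has exactly one solution $\theta_r\in\mathcal K$. The function $G(r)=J(\theta_r)$ has a single zero $r_*$, which lies in $(3.03,\,3.035)$, and $G>0$ on $(0,r_*)$. The following hold in every dimension $d\ge2$.*

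1. *If $\kappa r\le r_*$, every arc of length $2r$ and curvature at most $\kappa$ satisfies*
$$\delta\ \ge\ \Delta\ \ge\ \kappa^{-2}G(\kappa r).$$
*Each of $\delta$ and $\Delta$ attains this bound exactly when the arc is congruent to the planar curve with angle $\theta_{\kappa r}$, dilated by $1/\kappa$.*

2. *For $r\le r_0$ the curve with angle $\theta_r$ is a circular arc, and*
$$G(r)=\frac{\sin r}{r}\Bigl(\frac{\sin r}{r}-\cos r\Bigr).$$
*For $r_0<r\le r_*$ it is a circular arc with two tails of the opposite sign of curvature, and $G(r)$ is strictly smaller than this expression.*

3. *If $\kappa r\ge r_*$, some planar arc of length $2r$ and curvature at most $\kappa$ has $\lambda_1=\lambda_2$.*

*Proof.* Let $\kappa=1$ and $r\le3.04$, and let $\theta\in\mathcal K$ be any solution of (9).

*The inequality.* Choose coordinates whose first axis is $T(0)$. Put $v=\gamma_1'$ and $e=v-\cos\theta$. Apply (5) and Lemma 3 to $\gamma_1-x$, and Lemma 3 to $\gamma_2,\dots,\gamma_d$. With Identity 2 this gives

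$$\begin{aligned}\sum_jQ(\gamma_j)&\ge\operatorname{Var}x+2\,\mathbb E[Xe]-\mathbb E[\omega e^2]-\mathbb E[\omega(1-v^2)]\\&=J(\theta)+2\,\mathbb E[\Lambda e]\ \ge\ J(\theta).\end{aligned}\tag{11}$$

For the last step, $\Lambda=0$ on the tails, while for $|s|\le a$ we have $\Lambda\ge0$ and $e=v-\cos s\ge0$ by (2). So $\Delta\ge J(\theta)$ by (4).

*Equality.* If equality holds throughout (11), Lemma 3 gives $\gamma=x\,T(0)+y\,N+\text{const}$ for a fixed vector $N$. Unit speed near $s=0$ forces $N\perp T(0)$ and $|N|=1$. Thus $\gamma$ is congruent to $(x,y)$.

*The function $G$.* Let $(f,g)$ be the planar curve of any odd $1$-Lipschitz angle $\tilde\theta$. Then $Q(f)\le\operatorname{Var}f$ and $Q(g)=-\operatorname{Var}g$. So (11) yields

$$J(\tilde\theta)\ge J(\theta),\quad\text{with equality only for }\tilde\theta=\pm\theta.\tag{12}$$

Applying this to two solutions of (9), in both orders, proves uniqueness.

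After rescaling, (12) says that $G(r)/r^2$ is the minimum of $J$ over odd $r$-Lipschitz angles on $[-1,1]$. This minimum decreases strictly in $r$, because the classes are nested and the minimizers have slope $\pm r$ at $0$. It is also continuous: for $r_1<r_2$, multiplying the minimizer for $r_2$ by $r_1/r_2$ makes it admissible for $r_1$ and changes $J$ by $O(r_2-r_1)$. Section 6 shows, using (3) and (12), that $G(3.03)>0>G(3.035)$. This gives the claims about $r_*$.

*Conclusion.* The candidate has the diagonal covariance matrix $\operatorname{diag}(\operatorname{Var}x,\operatorname{Var}y)$. For $r\le r_*$ it therefore has $\delta=\Delta=G(r)$, which completes part 1. Part 2 follows from Lemma 2, (12) and direct integration on the circle. For part 3, dilate the candidate at $r_*$ by the factor $r/r_*\ge1$. ∎

We make three observations.

1. **Torsion.** Twisting never lowers the worst-case gap, so no counterpart of the last term of (1) is needed.
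2. **Small scales.** The sharp bound expands as $r^2/3-4\kappa^2r^4/45+O(\kappa^4r^6)$. The curvature term is four times that in (1), because the cubic model omits the tangential term $-\kappa^2s^3/6$.
3. **Explained variance.** For $\kappa r<r_*$, the first principal component carries more than half of the variance of the arc. The worst-case thresholds for this property and for the existence of a gap coincide.

### 5.2 Angular error

The curves with the smallest gap are symmetric, so for $\kappa r<r_*$ their principal axis is exactly tangent. The largest angular error comes from a different curve. For $0<r\le2$ define $\alpha(r)$ by

$$2\alpha(r)=\arg\int_0^r(1-\cos t)e^{it}\,dt=\arctan\frac{(1-\cos r)^2}{2\sin r-r-\sin r\cos r}.$$

The real part of the integral increases until $r=\pi/2$, then decreases, and exceeds $0.09$ at $r=2$. Hence $0<\alpha<\pi/4$. For small $r$ we have $\alpha(r)=3r/8+O(r^3)$.

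**Theorem 2.** *If $\kappa r\le2$, the angle between the principal axis of $M$ and $T(0)$ is at most $\alpha(\kappa r)$, in every dimension. The bound is attained by the S-shaped curve made of two circular arcs of curvature $\kappa$.*

*Proof.* Let $\kappa=1$. In complex notation the S-shaped curve is $z(s)=\int_0^se^{i|t|}dt$. It is odd, and $z(t)=2\sin(t/2)e^{it/2}$ for $t\ge0$. Its principal axis has angle $\frac12\arg\mathbb Ez^2=\alpha$, which proves sharpness.

Rotate it by $\varphi=\pi/4-\alpha$. This gives a type II reference curve with $\theta=\varphi+|s|$ and $J(\theta)=0$, for which

$$\Lambda(s)\sin\theta(s)=\int_{|s|}^r2\sin(t/2)\,\sin(2\varphi+|s|+t/2)\,dt .$$

Thus $\Lambda\ge0$ provided $2\varphi+3r/2\le\pi$, that is, $3r/2-2\alpha\le\pi/2$. Since $0<2\alpha<r$, it suffices to show

$$\int_0^r(1-\cos t)\cos(3r/2-t)\,dt\ge0 .$$

At $r=2$ this integral equals $\frac34\sin3-\frac54\sin1-\cos3>0.04$.

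For $r=2k<2$, substitute $t=ku$ and use $\cos(k(3-u))\ge\cos(3-u)$. The integral is at least

$$k\int_0^2\rho(u)(1-\cos u)\cos(3-u)\,du,\qquad \rho(u)=\frac{1-\cos ku}{1-\cos u}.$$

The function $\rho$ is positive and increasing, because $t\cot t$ decreases. The factor $\cos(3-u)$ changes sign once, from negative to positive, at $u_0=3-\pi/2$. Replacing $\rho$ by $\rho(u_0)$ therefore lowers the integral and leaves a positive multiple of its value for $r=2$. Hence $\Lambda\ge0$.

Now let $U,W$ be orthonormal with $\angle(U,T(0))=\varphi$. By (2), $\langle T,U\rangle\ge\cos\theta$. So (3), with $f=\langle\gamma,U\rangle$ and $g=\langle\gamma,W\rangle$, gives

$$U^{\mathsf T}MU\ge W^{\mathsf T}MW.\tag{13}$$

Suppose the unit principal eigenvector $E$ makes an angle $\alpha'\in(\alpha,\pi/2]$ with $T(0)$. Choose $U,W$ in the plane of $E$ and $T(0)$, with $U$ on the other side of $T(0)$ from $E$. If $N\perp E$ is a unit vector in that plane, then

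$$U^{\mathsf T}MU-W^{\mathsf T}MW=(\lambda_1-N^{\mathsf T}MN)\cos\bigl(2(\alpha'+\varphi)\bigr).$$

The first factor is positive by Theorem 1. The second is negative, since $\pi/4<\alpha'+\varphi<3\pi/4$. This contradicts (13). ∎

The two theorems also apply to sampled data. By [10, Corollary 1], a symmetric perturbation $P$ of a symmetric matrix with gap $\delta$ turns its principal axis by an angle whose sine is at most $2\|P\|_{\rm op}/\delta$. If the sample covariance is $M+\sigma_0^2I+P$ and $\kappa r\le2$, the tangent error is therefore at most

$$\alpha(\kappa r)+\arcsin\min\Bigl\{1,\ \frac{2\kappa^2\|P\|_{\rm op}}{G(\kappa r)}\Bigr\}.$$

This bound has no Taylor remainder. We do not claim that the sum of its two terms is sharp.

### 5.3 Curves with corners

We now drop the pointwise curvature bound and assume total curvature at most $\Theta$, which allows polygons. There is then a measure $\mu$ of mass at most $\Theta$ such that $\angle(T(s),T(t))\le\mu((s,t))$ for almost all $s<t$.

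**Theorem 3.** *Let $0<\Theta\le\arccos(-3/5)$. In every dimension, an arc of length $2r$ and total curvature at most $\Theta$ satisfies*

$$\delta\ \ge\ \Delta\ \ge\ \frac{r^2}{24}\,(3+5\cos\Theta).$$

*Equality holds for two segments of length $r$ joined with turning angle $\Theta$. Hence the least total curvature of an arc with $\lambda_1=\lambda_2$ is $\arccos(-3/5)\approx126.87^\circ$.*

*Proof.* The two-segment curve has eigenvalues $r^2\cos^2(\Theta/2)/3$ and $r^2\sin^2(\Theta/2)/12$, which gives the equality claim.

For the bound, rescale to an arc of length $1$ parameterized by $[0,1]$, and use (4) with $x(s)=s$. Identity 1 gives

$$\Delta\ge\frac1{12}-2\iint_{s<t}A(s,t)\bigl(1-\langle T(s),T(t)\rangle\bigr)\,ds\,dt,\qquad A(s,t)=s(1-t)\bigl(6(1-s)t-1\bigr).$$

The function $(1-\cos u)/u$ increases as long as $\tan(u/2)<u$. By convexity this holds on $(0,\arccos(-3/5)]$, since at the right endpoint $\tan(u/2)=2<u$. Therefore

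$$1-\langle T(s),T(t)\rangle\le\frac{1-\cos\Theta}{\Theta}\,\mu((s,t)).$$

With $A^+=\max(A,0)$, Fubini's theorem gives

$$\Delta\ge\frac1{12}-(1-\cos\Theta)\max_pH(p),\qquad H(p)=2\int_0^p\!\!\int_p^1A^+(s,t)\,dt\,ds .$$

Put $q=p(1-p)\le1/4$. If $q\ge1/6$, then $A\ge0$ on the rectangle of integration, and $H(p)=q^2(\frac12+\frac43q)\le\frac5{96}$. If $q<1/6$, the bound $A^+\le6s(1-s)t(1-t)$ gives $H(p)\le q^2(1+\frac43q)\le\frac{11}{324}<\frac5{96}$.

Thus $\Delta\ge(3+5\cos\Theta)/96$. Rescaling multiplies this by $4r^2$. ∎

## 6 Value of the critical scale

It remains to prove that $G(3.03)>0>G(3.035)$. We use the trial angle $\theta=\min(s,2\pi/3)\in\mathcal K$, whose tails are straight. With $\ell=r-2\pi/3$, integration gives

$$rJ(\theta)=\frac{\sqrt3}4+\frac\ell2-\frac{\sqrt3}2\ell^2-\frac{\ell^3}6+\frac{m^2}r,\qquad m=-\frac{\sqrt3}2+\frac\ell2+\frac{\sqrt3}4\ell^2 .$$

**Upper bound.** At $r=3.035$ this expression is below $-0.0015$. So $G(3.035)<0$ by (12).

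**Lower bound.** At $r=3.03$ we have $\ell=0.93560\ldots$ and $rJ(\theta)>0.0063$. The endpoint of the trial curve has coordinates

$$x(r)=\frac{\sqrt3-\ell}2,\qquad y(r)=\frac{1+\sqrt3\,\ell}2-\frac mr .$$

On the tail, with $u=r-s\in[0,\ell]$,

$$\omega=u\Bigl(\frac{2y(r)}{\sqrt3}-\frac u2\Bigr)\ge1.05\,u,\qquad \Lambda=\frac u2(u-k),\qquad k=\frac{2y(r)}{\sqrt3}-2x(r)=0.7238\ldots$$

Since $\ell>k$, the multiplier $\Lambda$ is positive at $s=2\pi/3$. By (7) and (8) it is nonnegative on the whole circular part.

Apply (3), taking $(f,g)$ to be the curve with angle $\theta_r$. On the circular part of the trial curve, $e\ge0$. On its tails, $2\Lambda e+\omega e^2\ge-\Lambda^2/\omega$. Hence

$$rG(r)\ge rJ(\theta)-\frac1{4.2}\Bigl(\frac{\ell^4}4-\frac{2k\ell^3}3+\frac{k^2\ell^2}2\Bigr)>0.0063-0.0062>0 .$$

## 7 Conclusions

A curvature bound alone guarantees a principal direction exactly when $\kappa r<r_*\approx3.03$. Neither this constant nor the least gap below it depends on the dimension. The worst curve changes from a circle to a curve with reversed tails at $\kappa r=r_0$. For total curvature, the corresponding threshold is $\arccos(-3/5)$.

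The sharp angular error for $2<\kappa r<r_*$ remains open. So do the corresponding extremal problems for weighted PCA, for neighborhoods cut out by Euclidean balls, and for surfaces.

# Appendices

In both appendices $r\le3.04$ and $\theta\in\mathcal K$ solves (9). All moments are now taken on $[0,r]$. We write $\langle f,g\rangle=\mathbb E[fg]$, $\|g\|^2=\mathbb Eg^2$ and $\bar g=\mathbb Eg$.

## Appendix A Weight and moments of the extremal curve

**Lemma 4.** *We have $\omega(s)\ge c\,(r^2-s^2)$, where $c=(r-\sin r)/r^3$. Moreover $c>0.104$, and $c>1/8$ if $r\le\beta$.*

*Proof.* By (6) and the positivity of $K$, we have $Y(s)\ge\sin s-(s/r)\sin r$. So on $(0,a]$,

$$\omega(s)\ge1-\frac{\sin r}r\cdot\frac s{\sin s}.$$

The power series of $s/\sin s$ has nonnegative coefficients, so the right side is concave in $s^2$. It agrees with $c(r^2-s^2)$ at $s=0$ and $s=r$, and therefore dominates it in between.

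On the tail, Lemma 2 gives $\omega\ge Y\ge\frac2\pi(r-s)$. This suffices, because $c(r+s)\le2cr\le2/\pi$ by the inequality $\sin r\ge r(1-r/\pi)$.

Finally, $c=\frac12\int_0^1(1-t)^2\cos(rt)\,dt$ decreases in $r$. It equals $0.129\ldots$ at $r=\beta$ and $0.1045\ldots$ at $r=3.04$. ∎

**Lemma 5.** *If $\beta\le r\le3.04$, then*

$$\bar x\ge\tfrac12,\qquad \operatorname{Var}x\le0.155\,\|x\|^2,\qquad \operatorname{Cov}(x,y)\ge0 .$$

*Proof.* The first bound follows from $\bar x\ge(1-\cos r)/r$.

For the others we compare with the curve $(x_\beta,y_\beta)$ of angle $\theta^\beta=\min(s,\beta)$. We position it to equal $(\sin s,-\cos s)$ on $[0,\beta]$, after which it is straight.

*Variance.* We have $x_\beta\le x\le1$, $x_\beta(2.53)>0.6$ and $\frac54|\cos\beta|<0.8$. Hence

$$\bigl|1-\tfrac54x(s)\bigr|\le\tfrac14+0.8\,(s-2.53)^+\qquad(\pi/2\le s\le r).$$

Also $\int_0^{\pi/2}(1-\frac54\sin s)^2ds=\frac{57\pi}{64}-\frac52<0.2+\frac\pi{32}$. With $w=(r-2.53)^+$, it follows that

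$$r\,\|1-\tfrac54x\|^2\le0.2+\frac r{16}+0.2\,w^2+0.214\,w^3 .$$

The right side is convex in $r$. It is below $0.341$ at $r=2.25$ and below $0.471$ at $r=3.04$, so it is below $0.155\,r$ throughout. The claim follows from $\operatorname{Var}x/\|x\|^2=\min_k\|1-kx\|^2$.

*Covariance.* Identity 1 gives

$$r\operatorname{Cov}(x,y)=\tfrac12\iint K(s,t)\sin(\theta(s)+\theta(t))\,ds\,dt .$$

If $s,t\le\pi/2$, replacing $\theta$ by $\theta^\beta$ leaves the integrand unchanged. Otherwise

$$\pi/2\le\theta(s)+\theta(t)\le\theta^\beta(s)+\theta^\beta(t)<3\pi/2,$$

and the replacement cannot increase it. So it suffices to show that $C(r)=r\operatorname{Cov}(x_\beta,y_\beta)\ge0$.

We have $C(0^+)=0$ and $C'(r)=(x_\beta(r)-\bar x_\beta)(y_\beta(r)-\bar y_\beta)$. The second factor is positive. The first equals $r^{-1}\int_0^rs\cos\theta^\beta\,ds$, which changes sign at most once, from positive to negative. It is therefore enough to check $r=3.04$. There,

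$$\int_0^rx_\beta y_\beta=0.068\ldots,\qquad\int_0^ry_\beta=-0.039\ldots,\qquad\int_0^rx_\beta>0,$$

so $C(3.04)>0$. ∎

## Appendix B The inequality for odd functions

Let $P_n$ denote the Legendre polynomial of degree $n$ in the variable $s/r$. Those of odd degree form an orthogonal basis of $L^2[0,r]$, with

$$\|P_1\|^2=\tfrac13,\qquad\|P_3\|^2=\tfrac17,\qquad\bar P_1=\tfrac12,\qquad\bar P_3=-\tfrac18 .$$

Let $g(0)=0$, and let $g_n$ be the projection of $g$ on $P_n$. Legendre's equation gives $\mathbb E[(r^2-s^2)g'P_n']=n(n+1)\langle g,P_n\rangle$. In particular the $P_n'$ with $n$ odd are orthogonal for the weight $r^2-s^2$. Lemma 4 and Bessel's inequality then give

$$\mathbb E[\omega g'^2]\ \ge\ c\sum_{n\text{ odd}}n(n+1)\|g_n\|^2.\tag{14}$$

**Lemma 6.** *Let $g(0)=0$ and $g\not\equiv0$, and put $b=\langle g,x\rangle/\|x\|$. Then*

$$\mathbb E[\omega g'^2]-\|g\|^2+2b^2>0 .$$

*Proof.* There are two cases.

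**Case 1: $r\le\beta$.** By (6), $s/3\le x\le s$, so $|s-\frac32x|\le s/2$. The angle between $x$ and $P_1$ in $L^2$ is thus at most $\pi/6$. Writing $g=g_1+h$, we get $\frac{\sqrt3}2\|g_1\|\le|b|+\frac12\|h\|$, and so

$$\tfrac34\|g_1\|^2\le2b^2+\tfrac12\|h\|^2 .$$

Since $c>1/8$, (14) gives

$$\mathbb E[\omega g'^2]-\|g\|^2>-\tfrac34\|g_1\|^2+\tfrac12\|h\|^2\ge-2b^2 .$$

**Case 2: $\beta<r\le3.04$.** Put $D(g)=\mathbb E[\omega g'^2]-\|g\|^2+\bar g^2$. We must show that $\bar g^2<D(g)+2b^2$. By Lemma 1, the form $D$ is nonnegative and vanishes at $\eta=y-y(0)\ge0$. Set $\nu=0.46$.

*Step 1: $D$ is coercive on a hyperplane.* Among the functions vanishing at $0$, let $V$ be the hyperplane of those of the form

$$f=B\bigl(P_3-\tfrac14P_1\bigr)+h,\qquad B\in\mathbb R,\quad h\perp P_1,P_3 .$$

For $f\in V$, (14) and $c>0.104$ give

$$\begin{aligned}D(f)-\nu\|f\|^2&\ge B^2\Bigl(\frac{2c-1.46}{48}+\frac{12c-1.46}7\Bigr)+(30c-1.46)\|h\|^2+\bar f^2\\&\ge-0.0564\,B^2+1.66\,\|h\|^2+\bar f^2 .\end{aligned}$$

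The part of the constant $1$ orthogonal to $P_1$ and $P_3$ has squared norm $1-\frac34-\frac7{64}=\frac9{64}$. Hence $|\bar h|\le\frac38\|h\|$. Since $B/4=\bar h-\bar f$, Cauchy–Schwarz gives

$$\frac{B^2}{16}\le\Bigl(1+\frac{9}{64\cdot1.66}\Bigr)\bigl(1.66\,\|h\|^2+\bar f^2\bigr).$$

Thus $1.66\|h\|^2+\bar f^2\ge0.0576\,B^2$, and $D(f)\ge\nu\|f\|^2$ on $V$.

In particular $\eta\notin V$. We may therefore write $g=k\eta+f$ with $f\in V$. Because $\eta$ is a null vector of a nonnegative form,

$$D(g)=D(f)\ge\nu\|f\|^2.\tag{15}$$

*Step 2: $x$ is close to a constant.* Let $m=\langle\eta,x\rangle/\bar\eta$, so that $m-x\perp\eta$. By Lemma 5 and $x\le1$,

$$\bar x\le m\le1\le2\bar x .$$

Hence $(m-\bar x)^2\le\frac13(m^2-\bar x^2)\le\nu(m^2-\bar x^2)$. Since $0.155\,(1+1/\nu)<1/2$, Lemma 5 also gives $\frac12\|x\|^2+\nu^{-1}\operatorname{Var}x<\bar x^2$. Combining these,

$$\tfrac12\|x\|^2+\nu^{-1}\|m-x\|^2<m^2.\tag{16}$$

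*Step 3: conclusion.* Since $m-x\perp\eta$, we have $m\bar g=b\|x\|+\langle f,m-x\rangle$. By Cauchy–Schwarz,

$$m^2\bar g^2\le\Bigl(\tfrac12\|x\|^2+\nu^{-1}\|m-x\|^2\Bigr)\bigl(2b^2+\nu\|f\|^2\bigr).$$

The last factor is positive, because $g\not\equiv0$ and $\langle\eta,x\rangle>0$. Now (16) and (15) give

$$\bar g^2<2b^2+\nu\|f\|^2\le2b^2+D(g).\qquad∎$$
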